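# Causal Graphs Remain Object-Oriented under Dependent Transitions and Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Ruan and Xing (2024) proved that the causal graph of a symmetric object-oriented Markov decision process consists of class-level edges. Their theorem requires fully observed Markov dynamics whose state variables transit independently. This paper removes these requirements. We allow effects within a time step, arbitrary hidden confounders and dependence on the history. We prove that an object-oriented ancestral graph Markov equivalent to the ground truth exists if and only if the conditional independences of the dynamics are symmetric. The graph respects time and has the fewest possible bidirected edges, and the result holds for every permutation group. Four objects per class decide whether a class-level graph is correct for all larger populations, whereas three do not. Finally, with $m$ fields and any number of objects, the graph can be found with $m^27^m$ independence tests, and the base $7$ is optimal.

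## 1. Introduction

A causal dynamics model predicts each state variable from its causal parents (Wang et al., 2022). Finding those parents becomes expensive when an environment contains many objects. Yu et al. (2024) addressed this with the *Object-Oriented Causal Graph* (OOCG), whose edges are specified once for each class or pair of classes. Their main theorem shows that this restriction loses nothing when objects of a class are interchangeable.

That theorem assumes that the next-state variables are independent given the current state and action. The assumption fails when two units collide, compete for a resource, or feel the same unobserved disturbance. Yu et al. also leave confounders, partial observability and non-Markovian dynamics to future work.

Their proof relies on the uniqueness of the causal graph, since a unique graph inherits every symmetry of the dynamics. Without independent transitions, conditional independences determine only a Markov equivalence class. A symmetry can permute the members of this class, and there may be no symmetric directed acyclic graph (DAG) among them (Example 4.4).

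We show that a symmetric *ancestral* graph always exists. Our results are as follows.

1. **Representation (Theorem 4.3).** Symmetry of the conditional independences is necessary and sufficient for an exact class-level graph. Nothing is assumed about the number or symmetry of the hidden variables. The theorem of Yu et al. is a special case.
2. **Population size (Theorem 4.6).** Correctness of a class-level graph is decided by four objects per class, and four is optimal.
3. **Discovery (Theorem 4.7).** The worst-case number of conditional independence tests (CITs) is $\Theta(m^22^m)$ without hidden variables. With hidden variables it is $7^m$, up to a factor $O(m^2)$.

The work is theoretical, and the proofs are in the appendices.

## 2. Related Works

### 2.1 Object-Oriented and Relational Causal Models

Object-oriented descriptions of decision processes go back to Guestrin et al. (2003) and Diuk et al. (2008). The closest result to ours is Theorem 4.3 of Yu et al. (2024).

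Relational causal discovery (Maier et al., 2013) has been extended to latent confounders by Negro et al. (2025). They assume a hop threshold and that no latent variable descends from another. Ejaz and Bareinboim (2026) study identification across different sets of objects, also with confounding. These works allow explicit relations between objects, but they postulate a class-level model. We derive its existence from the observed distribution.

### 2.2 Symmetry and Markov Equivalence

Lauritzen et al. (2018) and Sadeghi (2020) classify the graphical independence structures of exchangeable vectors and networks, where all variables lie in one orbit. We treat arbitrary groups with many orbits, where edge directions must also be chosen consistently. William et al. (2025) show that a symmetric distribution generated by a given latent structure need not have a symmetric realization in that structure. Our theorem shows that no such obstruction occurs at the level of conditional independence.

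Our main external tool is the orientation theorem of Zhang (2008). Exchanges between directed and bidirected edges were studied by Zhang and Spirtes (2005) and Tian (2005). Removing whole orbits of vertices is a familiar device in fixed-point theorems for graphs (e.g., Hensel et al., 2014). Our auxiliary time vertices resemble the context variables of Mooij et al. (2020).

## 3. Preliminaries

**Notations.** We identify variables with vertices. Graphs are finite and have edges $\to$ and $\leftrightarrow$. We write $u\ast\!\!\to v$ for an edge of either kind with an arrowhead at $v$. The set $\mathrm{An}_G(T)$ consists of $T$ and its ancestors, and $G[T]$ is the subgraph induced on $T$.

### 3.1 Ancestral Graphs for Dynamics

An interior vertex of a walk is a *collider* if both incident edges have arrowheads at it. A walk is *open* given $Z$ if its colliders lie in $Z$ and its other interior vertices lie outside $Z$. The set $Z$ *separates* $u,v\notin Z$ if no open walk joins them. This is the walk form of m-separation. Graphs with the same separations are *Markov equivalent*, written $G\equiv G'$. A distribution is *faithful* to $G$ if its conditional independences are exactly the separations of $G$.

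A graph is *ancestral* if it has no directed cycle and no bidirected edge joins a vertex to one of its ancestors. It is a *maximal ancestral graph* (MAG) if, in addition, every nonadjacent pair has a separator. MAGs represent the observed separations of DAGs with hidden variables (Richardson and Spirtes, 2002).

Let $V$ be the set of observed variables, each with a time stamp $t(v)$. The set $X$ of *inputs* is either empty or consists of all variables with the earliest stamp. Put $Y=V\setminus X$.

**Definition 3.1.** A MAG on $V$ is *temporal* if no directed edge runs backward in time and every edge between $X$ and $Y$ is directed out of $X$. An edge is *dynamic* if it has an endpoint in $Y$. For a temporal MAG $M$, let $[M]$ be the set of temporal MAGs that are Markov equivalent to $M$ and agree with $M$ on $X$.

Throughout, the observed distribution $p$ is faithful to a temporal MAG $M$, the *ground truth*. Two cases are of particular interest.

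- **One transition.** Take $X=(\mathbf S,\mathbf A)$, the state and action, and $Y=\mathbf S'$, the next state. Next-state variables may cause one another and share hidden causes. Edges inside $X$ reflect the policy and the state distribution, so they are not part of the dynamics.
- **A window of a trajectory.** Take $X=\emptyset$ and let $V$ contain all observations in the window. This permits hidden states, confounded actions and dependence on the history.

### 3.2 Object-Oriented Environments

The objects are divided into classes, with $N_k$ instances in the $k$-th class. Each class has *fields*, and a field $U$ gives every instance $O$ an *attribute* $O.U\in V$. A quantity at two different times counts as two fields, and $m$ is the total number of observed fields. The group $\Gamma_{\mathcal O}$ of permutations of objects within classes acts on $V$ by $\gamma(O.U)=(\gamma O).U$.

Yu et al. assume *result symmetry* and *causation symmetry*. Under independent transitions, these say that $p(\mathbf S'\mid\mathbf S,\mathbf A)$ is *equivariant*: it is unchanged when an element of $\Gamma_{\mathcal O}$ is applied to all its arguments.

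**Theorem 3.2 (Yu et al., 2024, Theorem 4.3).** *Let $X=(\mathbf S,\mathbf A)$ and $Y=\mathbf S'$. If the transition kernel is equivariant and the variables in $Y$ are independent given $X$, then the dynamic edges of the ground truth form an OOCG. That is, they run from $X$ to $Y$ and are $\Gamma_{\mathcal O}$-invariant.*

We read this theorem with the support condition that permuting objects preserves the null sets of $p(X)$. A positive density suffices. The original argument uses such a condition when it compares conditionals under different input distributions.

## 4. Method

Let $\Gamma$ be any group of time-preserving permutations of $V$. A *transition query* is a triple $(u,v,Z)$ with $u\ne v$, $v\in Y$, $Z\subseteq V\setminus\{u,v\}$ and $X\subseteq Z\cup\{u\}$.

**Assumption 4.1 (Structural Symmetry).** For every transition query and every $\gamma\in\Gamma$,
$$u\perp\!\!\!\perp_p v\mid Z\iff \gamma u\perp\!\!\!\perp_p\gamma v\mid\gamma Z .$$

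Under the support condition, this follows from equivariance of $p(Y\mid X)$ (Lemma B.1). The input distribution need not be symmetric. The assumption is weaker than equivariance, since objects of one class may have different numerical parameters.

### 4.1 Object-Oriented Ancestral Graph

**Definition 4.2.** A *template* is a list of class-level edges, each directed or bidirected.

1. A *local* edge between distinct fields $U,W$ of one class joins $O.U$ to $O.W$ for every instance $O$.
2. A *global* edge between fields $U,W$, possibly equal, joins $O.U$ to $O'.W$ for all distinct objects $O,O'$ of the respective classes.

We write $\Lambda[N]$ for the graph generated by a template $\Lambda$ on the population $N=(N_k)_k$. A temporal MAG is *object-oriented* if its dynamic edges are generated by a template.

The two types of edges correspond to the orbits of $\Gamma_{\mathcal O}$ on ordered pairs of distinct attributes. A set of edges therefore comes from a template exactly when it is $\Gamma_{\mathcal O}$-invariant. The following is our main result, proved in Appendix B.

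**Theorem 4.3.** *Assumption 4.1 holds if and only if some $M^*\in[M]$ has a $\Gamma$-invariant set of dynamic edges. In that case, $M^*$ can be chosen so that a dynamic edge is bidirected only if*

*(a) it is bidirected in every member of $[M]$, or*

*(b) its endpoints lie in the same $\Gamma$-orbit.*

*Edges of types (a) and (b) are bidirected in every member of $[M]$ whose dynamic edges are invariant.*

For $\Gamma=\Gamma_{\mathcal O}$, the graph $M^*$ is object-oriented and encodes exactly the conditional independences of $p$. Other groups cover, for instance, agents on a ring or the two sides of a robot.

Under independent transitions, $X$ separates any two vertices of $Y$. All dynamic edges then run from $X$ to $Y$, so $[M]=\{M\}$ and $M^*=M$. This recovers Theorem 3.2. In general, both the passage to an equivalent graph and the bidirected edges are necessary.

**Example 4.4.** Take two objects of one class with next-state fields $U,W$. Independently of the inputs, let $(O_1.W,O_1.U,O_2.U,O_2.W)$ be centered Gaussian with covariances $2^{-|i-j|}$. This law is invariant under exchanging the objects. It is faithful to
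$$O_1.W\to O_1.U\to O_2.U\to O_2.W .$$
No equivalent DAG is object-oriented, because the exchange reverses the middle edge. Combining the arrowheads of the chain and its mirror image also fails, since it creates colliders. Theorem 4.3 gives
$$O_1.W\leftarrow O_1.U\leftrightarrow O_2.U\to O_2.W .$$

### 4.2 Object-Oriented Dynamics without Hidden Variables

From here on, $\Gamma=\Gamma_{\mathcal O}$ and Assumption 4.1 holds. Call a field in $Y$ *coupled* if two of its attributes are adjacent. Divide $Y$ into *units*: each coupled field is one unit, and every other attribute is a unit by itself.

**Corollary 4.5.** *Suppose that $M$ is a DAG.*

1. *The attributes of a unit $B$ have a common parent set $\mathrm{Pa}(B)$ in $M^*$, and*
$$p(Y\mid X)=\prod_B p(B\mid \mathrm{Pa}(B)).$$
*Under equivariance and the support condition, units from the same field share one conditional distribution.*
2. *The set $[M]$ contains an object-oriented DAG if and only if no field is coupled.*
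3. *Let $U,W$ be distinct uncoupled fields in $Y$ whose classes have at least four instances. In $M$ itself, the edges between $O.U$ and $O'.W$ with $O\neq O'$ are either all absent or form one directed global edge.*

One predictor per field therefore still suffices, provided that coupled fields are predicted jointly. The argument for part 3 is related to the relational bivariate orientation rule of Maier et al. (2013).

### 4.3 Varying Numbers of Instances

A learned template is most useful if it remains correct when objects are added. Let an environment be described by a template $\Sigma$, some of whose fields may be hidden. Call a template $\Lambda$ on the observed fields *correct at $N$* if $\Lambda[N]$ is a MAG with exactly the observed separations of $\Sigma[N]$. Write $\bar N=(\min(N_k,4))_k$.

**Theorem 4.6.** *Suppose that $\Sigma[N]$ has no directed cycle. A template is correct at $N$ if and only if it is correct at $\bar N$. This fails if $4$ is replaced by $3$, even for one class.*

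The proof is in Appendix C. It needs no bound on the length of causal or confounding paths.

### 4.4 Object-Oriented Causal Discovery

We treat a CIT as an exact oracle for conditional independence under $p$.

**Theorem 4.7.** *For any numbers of instances, the template of a graph $M^*$ as in Theorem 4.3 can be found with at most $m^27^m$ CITs. The subsequent orientation step takes time polynomial in $m$. If $M$ is known to be a DAG, then $m^22^m$ CITs suffice.*

*Conversely, consider one class with at least three instances, $m\ge2$ fields at one time, and $X=\emptyset$. Any deterministic algorithm that recovers the adjacencies whenever Assumption 4.1 holds needs at least $7^{m-2}$ CITs in the worst case. It needs at least $\binom m2 2^{m-2}$ when $M$ is known to be a DAG. Both lower bounds allow tests between sets of variables.*

The proof is in Appendix D.

## 5. Conclusion

Class-level causal structure survives dependent transitions and hidden confounding. It is then determined up to Markov equivalence, and bidirected edges appear only where they are unavoidable. The number of tests is bounded independently of the number of objects, although its growth in the number of fields changes.

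| Setting | Object-oriented graph | Worst-case CITs |
|---|---|---|
| Independent transitions (Yu et al., 2024) | The bipartite ground truth | $O(m^2)$ |
| Effects within a time step | An equivalent graph, bidirected only within coupled fields | $\Theta(m^22^m)$ |
| Arbitrary hidden variables | An equivalent temporal MAG | Between $7^{m-2}$ and $m^27^m$ |

## A. Basics of Ancestral Graphs

We use the following published results, in the setting without selection variables.

**(F1)** (Richardson and Spirtes, 2002.) For a DAG with hidden vertices, there is a unique MAG on the observed vertices with the same separations and ancestor relations among them. Every MAG has a faithful distribution.

**(F2)** (Richardson and Spirtes, 2002.) Nonadjacent vertices $u,v$ of a MAG are separated by $\mathrm{An}(\{u,v\})\setminus\{u,v\}$.

**(F3)** (Richardson and Spirtes, 2002.) A *collider path* is a path whose interior vertices are all colliders. Single edges count. The *augmented graph* is the undirected graph that joins the endpoints of every collider path. In an ancestral graph $G$, the set $Z$ separates $u,v$ if and only if it meets every path between them in the augmented graph of $G[\mathrm{An}_G(\{u,v\}\cup Z)]$.

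**(F4)** (Spirtes and Richardson, 1997; see also Ali et al., 2009.) Call a path $\langle u,q_1,\dots,q_r,b,v\rangle$ *discriminating* if $u,v$ are nonadjacent and each $q_i$ is both a collider and a parent of $v$. We allow $r=0$, which gives an unshielded triple. Two MAGs are equivalent if and only if they have the same adjacencies and $b$ has the same collider status on every path that is discriminating in both.

**(F5)** (Zhang, 2008, in particular Lemma 4.1 and Theorem 2.) The *partial ancestral graph* (PAG) of a MAG shows the edge marks shared by all equivalent MAGs, and circles elsewhere. Its edges with two circles form a chordal graph, the *circle graph*. Replace each $\circ\!\!\to$ by $\to$, and orient the circle graph as any DAG without unshielded colliders. The result is a MAG in the equivalence class. The FCI orientation rules compute the PAG in polynomial time from the adjacencies and one separator for each nonadjacent pair.

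**(F6)** (Dirac, 1961.) Every nonempty chordal graph has a *simplicial* vertex, meaning one whose neighbors form a clique.

**Lemma A.1.** *Two MAGs with the same adjacencies are equivalent if every nonadjacent pair has a common separator in both. Induced subgraphs of equivalent MAGs on the same vertex set are equivalent MAGs.*

*Proof.* Consider a discriminating path as in (F4), and let $Z$ separate its endpoints. If $q_1,\dots,q_{i-1}\in Z$, then the path $u,q_1,\dots,q_i\to v$ is open unless $q_i\in Z$. Thus every $q_i$ lies in $Z$. The full path must be blocked at $b$, so $b$ is a collider exactly when $b\notin Z$. Now (F4) gives the first claim.

If $Z$ separates $u,v\in T$ in $G$, then $Z\cap T$ separates them in $G[T]$. This gives maximality and common separators for the induced subgraphs. ∎

## B. The Theory of Symmetric Dynamics

In B.1–B.3, $\Gamma$ is an arbitrary time-preserving permutation group.

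### B.1 Inputs and Time

**Lemma B.1.** *If $p(Y\mid X)$ is $\Gamma$-equivariant and $\Gamma$ preserves the null sets of $p(X)$, then Assumption 4.1 holds.*

*Proof.* Let $q$ be the law of the permuted vector $(\gamma w)_{w\in V}$. It has the same kernel as $p$ and an equivalent input distribution. Hence $dq/dp$ is a positive function of $X$.

For a transition query we have $X\subseteq Z\cup\{u\}$. So $p$ and $q$ have the same versions of the conditional law of $v$ given $Z\cup\{u\}$. Independence means that some version does not depend on $u$. It therefore holds under $p$ exactly when it holds under $q$. ∎

For a temporal MAG $G$ and a MAG $L$ on $X$, let $G^L$ be obtained by replacing $G[X]$ with $L$. Write $G^\circ$ when $L$ is the complete bidirected graph.

**Lemma B.2.** *Let $G,G'$ be temporal MAGs.*

1. *If $u,v$ are nonadjacent in $G$ and $v\in Y$, then $(\mathrm{An}_G(\{u,v\})\cup X)\setminus\{u,v\}$ separates them.*
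2. *$G^L$ is a temporal MAG and answers all transition queries as $G$ does.*
3. *If $G,G'$ agree on all transition queries, then $G^L\equiv G'^L$.*

*Proof.* For a transition query, consider an open walk from $v$, stopped at its first visit to $u$. If it enters $X$, it first does so through an edge with a tail in $X$. The vertex reached is not a collider, so it cannot lie in $X\setminus\{u\}\subseteq Z$. The walk therefore uses only dynamic edges and has no interior vertex in $X$.

It follows that the answer does not depend on $L$. The walk also stays open when vertices of $X$ are removed from $Z$. Together with (F2), this proves part 1.

The graph $G^L$ is ancestral, because all edges between $X$ and $Y$ are directed into $Y$. Part 1 supplies separators for nonadjacent pairs that meet $Y$. For a nonadjacent pair inside $X$, take a separator $Z\subseteq X$ in $L$. A walk that leaves $X$ and returns has a collider in $Y$, so it is blocked. Thus $Z$ separates the pair in $G^L$, which proves part 2.

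In part 3, transition queries determine the dynamic adjacencies, by part 1. The separators just constructed are common to both graphs, so Lemma A.1 applies. ∎

We next encode time in the separations. For each time $s$ other than the earliest, add a *clock* vertex $c_s$, with $c_s\to v$ whenever $t(v)\ge s$. Call the resulting graph $G^+$.

**Lemma B.3.** *If $G\equiv G'$ are temporal MAGs, then $G^+$ and $G'^+$ are equivalent MAGs. In their PAG, every edge between $u,v\in V$ with $t(u)<t(v)$ has an arrowhead at $v$.*

*Proof.* Clocks have only outgoing edges, so both graphs are ancestral and clocks are never colliders. A separator of a pair in $V$ remains a separator once all clocks are added to it.

A collider-free walk from $c_s$ is directed, so it reaches only vertices of $V$ with time at least $s$. Hence the empty set separates $c_s$ from each of its non-neighbors. Both graphs are therefore maximal, and Lemma A.1 gives equivalence.

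Finally, $c_{t(v)},v,u$ is an unshielded collider, so (F4) gives the last claim. ∎

### B.2 An Invariant Member of the Equivalence Class

**Theorem B.4.** *Let $G$ be a temporal MAG with $\gamma G\equiv G$ for all $\gamma\in\Gamma$. There is a $\Gamma$-invariant temporal MAG $G^*\equiv G$ and a partition of $V$ into blocks with the following properties.*

1. *Each block is a bidirected clique inside one orbit, and its vertices have the same parents.*
2. *Every other bidirected edge of $G^*$ is bidirected in all temporal MAGs equivalent to $G$.*
3. *Directing the edges inside each block along any linear order gives a temporal MAG equivalent to $G$.*

*Given the orbits, the adjacencies and one separator per nonadjacent pair, $G^*$ can be computed in polynomial time.*

*Proof.* Let $\Gamma$ fix the clocks, and let $P$ be the PAG of $G^+$. By Lemma B.3, $\gamma G^+\equiv G^+$ for every $\gamma$. Hence $P$ and its circle graph are invariant.

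**Step 1: construction.** Choose a simplicial vertex of the circle graph. All vertices of its orbit $\Omega_1$ are simplicial. Deleting them leaves an invariant chordal graph. Repeating this partitions the vertices into orbits $\Omega_1,\Omega_2,\dots$, where each vertex of $\Omega_r$ is simplicial in the circle graph induced on $\bigcup_{s\ge r}\Omega_s$.

The circle graph on $\Omega_r$ has no induced path on three vertices, since the middle vertex would not be simplicial. Its components are therefore cliques. These components are the blocks.

Obtain $H$ from $P$ as follows:

- Replace every $\circ\!\!\to$ by $\to$.
- Direct each circle edge between $\Omega_s$ and $\Omega_r$, with $s>r$, toward $\Omega_r$.
- Make the edges inside blocks bidirected.

The graph $H$ is invariant.

For a choice $\pi$ of a linear order on each block, let $H_\pi$ instead direct the block edges along $\pi$. This orients the circle graph acyclically. In this orientation, the parents of $v\in\Omega_r$ are neighbors in $\bigcup_{s\ge r}\Omega_s$, so they form a clique. By (F5),
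$$H_\pi\text{ is a MAG equivalent to }G^+\text{ for every }\pi. \tag{1}$$

**Step 2: vertices of a block have the same incoming edges.** Let $b\ne b'$ lie in a block $B$, and suppose that $w\ast\!\!\to b$ in $H$ with $w\notin B$.

If $w,b'$ were nonadjacent, the unshielded triple $w,b,b'$ would be a collider for some $\pi$ but not for others. This contradicts (1). If $b'\to w$, then ordering $b\to b'$ would make $b$ an ancestor of $w$, so $H_\pi$ would not be ancestral. Thus $w\ast\!\!\to b'$.

If one of the two edges were directed and the other bidirected, say $w\to b$ and $w\leftrightarrow b'$, then ordering $b\to b'$ would again violate ancestrality. Consequently, in $H$,
$$w\to b\iff w\to b',\qquad w\leftrightarrow b\iff w\leftrightarrow b'. \tag{2}$$
This also holds for $w\in B\setminus\{b,b'\}$.

**Step 3: $H$ is ancestral.** Every edge of $H$ that is not a block edge belongs to all $H_\pi$. The only possible violation is therefore a directed path from $b$ to $b'$ together with a block edge $b\leftrightarrow b'$. Ordering $b'\to b$ would then give a directed cycle in $H_\pi$, contrary to (1).

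**Step 4: $H$ has the required separations.** Fix $u,v,Z$, and put $T=\mathrm{An}_H(\{u,v\}\cup Z)$. Choose $\pi$ so that $B\cap T$ precedes $B\setminus T$ in every block $B$. Then $T$ is closed under taking parents in $H_\pi$. Since $H_\pi$ contains all directed edges of $H$, we get
$$T=\mathrm{An}_{H_\pi}(\{u,v\}\cup Z).$$

We claim that $H[T]$ and $H_\pi[T]$ have the same augmented graph. A collider path in $H_\pi[T]$ is also one in $H[T]$, because $H$ retains all arrowheads.

Conversely, take a shortest collider path in $H[T]$ between two given nonadjacent vertices. If it uses a block edge, one endpoint of that edge is interior. After possibly reversing the path, it contains $w\ast\!\!\to b\leftrightarrow b'$. By (2), these two edges can be replaced by $w\ast\!\!\to b'$, with the same marks at $w$ and $b'$. This gives a shorter collider path, a contradiction. The path thus uses no block edge and is also a collider path in $H_\pi[T]$. This proves the claim.

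By (F3) and (1), $Z$ separates $u,v$ in $H$ exactly when it does so in $G^+$. The query was arbitrary, so $H\equiv G^+$. The two graphs have the same adjacencies, so $H$ is also maximal.

**Step 5: removing the clocks.** Set $G^*=H[V]$. By Lemma A.1, $G^*$ and all $H_\pi[V]$ are MAGs equivalent to $G$. By Lemma B.3, none has a directed edge running backward in time.

An edge between $X$ and $Y$ has a tail at its input end in $G$, so it has no arrowhead there in $P$. It appears in $P$ as $\to$ or $\circ\!\!\to$, and our construction directs it out of $X$. All these graphs are therefore temporal, which proves property 3.

Property 1 follows from the construction and (2). A bidirected edge outside the blocks is bidirected in $P$, so Lemma B.3 gives property 2.

The proof of Lemma B.3 supplies separators for $G^+$ from those of $G$. Hence (F5) and Step 1 give a polynomial-time construction. ∎

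### B.3 Proof of Theorem 4.3

Suppose that Assumption 4.1 holds. By faithfulness, $M$ and $\gamma M$ agree on transition queries. Lemma B.2 gives
$$\gamma(M^\circ)=(\gamma M)^\circ\equiv M^\circ .$$
Apply Theorem B.4 to $G=M^\circ$, and restore the inputs by setting $M^*=(G^*)^{M[X]}$. Lemma B.2 shows that $M^*\in[M]$. Its dynamic edges are invariant.

A bidirected dynamic edge inside a block is of type (b). Any other is of type (a), because $M'^\circ\equiv M^\circ$ for every $M'\in[M]$.

Conversely, suppose that some member of $[M]$ has invariant dynamic edges. Transition queries depend only on those edges, so Assumption 4.1 follows.

In such a member, a dynamic edge $u\to\gamma u$ would give the directed cycle $u\to\gamma u\to\gamma^2u\to\cdots\to u$. Hence its edges of type (b) are bidirected. Those of type (a) are bidirected by definition. ∎

### B.4 Proof of Corollary 4.5

Since $M$ is a DAG, there are no edges of type (a). By invariance, all attributes of a coupled field are pairwise adjacent. These edges are bidirected in $M^*$, so they must be block edges. The blocks in $Y$ are thus exactly the units. Part 2 now follows from Theorem 4.3.

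Order each unit. By Theorem B.4(3) and Lemma B.2, this gives a DAG $M_\pi\in[M]$, according to which $p$ factorizes. The $i$-th attribute of a unit $B$ has as parents $\mathrm{Pa}(B)$ and the preceding $i-1$ attributes. The chain rule combines these factors into $p(B\mid\mathrm{Pa}(B))$.

By the Markov property, this conditional equals $p(B\mid\mathrm{Pa}(B)\cup X)$. The latter is determined by the transition kernel and inherits its equivariance. This proves part 1.

For part 3, suppose that one such edge is present. Then all are, since $M$ and $M^*$ have the same adjacencies. Four distinct objects give a chordless cycle $O_1.U,\ O_3.W,\ O_2.U,\ O_4.W$. Being acyclic, $M$ has a collider on this cycle, say $O_1.U\to O_3.W\leftarrow O_2.U$.

This collider is unshielded, so it belongs to $M^*$. All its images under $\Gamma_{\mathcal O}$ belong to $M^*$, and hence to $M$. These images contain every edge in question. ∎

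## C. Changing the Population

Let $u,v$ be attributes of objects $O,O'$, possibly equal. Call a set of observed variables *admissible* for $(u,v)$ if it has the form $(E\cup E')\setminus\{u,v\}$. Here $E$ is invariant under the stabilizer of $O$ in $\Gamma_{\mathcal O}$, and $E'$ under the stabilizer of $O'$.

Within a field, $E$ selects no instance, only $O$, all instances except $O$, or all instances. The union $E\cup E'$ therefore has at most seven patterns per field:
$$\emptyset,\quad\{O\},\quad\{O'\},\quad\{O,O'\},\quad\text{all but }O,\quad\text{all but }O',\quad\text{all}. \tag{3}$$
There are thus at most $7^m$ admissible sets.

In an invariant MAG, every nonadjacent pair has an admissible separator. Indeed, by (F2) we may take $E=\mathrm{An}(u)$ and $E'=\mathrm{An}(v)$.

Fix a subpopulation of size $\bar N$, with observed variables $\bar V$. Every pair in $V$ can be moved into $\bar V$ by $\Gamma_{\mathcal O}$. For $u,v\in\bar V$, restriction to $\bar V$ maps the admissible sets at $N$ onto those at $\bar N$.

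**Lemma C.1.** *Let $\Sigma$ be a template, let $u,v\in\bar V$, and let $Z$ be admissible. Then $Z$ separates $u,v$ in $\Sigma[N]$ if and only if $Z\cap\bar V$ separates them in $\Sigma[\bar N]$. Moreover, $\Sigma[N]$ is ancestral if and only if $\Sigma[\bar N]$ is.*

*Proof.* The smaller graph is an induced subgraph of the larger. It suffices to transfer walks from the larger graph to the smaller. We do this by reusing object names, as in pebble arguments in finite model theory.

In each class with $N_k>4$, choose two *spare* objects of the subpopulation, different from $O,O'$. Traverse the walk, retaining all fields and edge types. Retain $O$, $O'$ and all objects of classes with $N_k\le4$. Replace every other occurrence of an object by a spare of its class, as follows:

- If the preceding position had the same object, use the same spare.
- If it had a different replaced object of this class, use the other spare.
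- Otherwise use either spare.

Consecutive positions have equal objects after the replacement exactly when they did before. All local and global edges are therefore preserved. Membership in $Z$ is also preserved, because $Z$ is invariant under permutations fixing $O,O'$. An open walk thus becomes an open walk.

A failure of ancestrality is witnessed by a closed walk that is directed, except possibly for one bidirected edge. Move its starting object into the subpopulation, take $O=O'$ to be this object, and apply the same replacement. ∎

**Proof of Theorem 4.6.** Replace each bidirected edge of $\Sigma[N]$ by a hidden common parent and apply (F1). The resulting MAG is invariant by uniqueness, so its nonadjacent pairs have admissible separators.

By Lemma A.1, $\Lambda$ is correct at $N$ exactly when the following conditions hold:

1. $\Lambda[N]$ is ancestral.
2. No pair adjacent in $\Lambda[N]$ has an admissible separator in $\Sigma[N]$.
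3. Every pair nonadjacent in $\Lambda[N]$ has an admissible set that separates it in both graphs.

By Lemma C.1, each condition holds at $N$ exactly when it holds at $\bar N$.

For sharpness, take one class with observed fields $U,W,R,F_1,F_2$. Let $\Sigma$ have the local edge $R\to U$ and the global edges
$$U\leftrightarrow F_1\leftrightarrow F_2\leftrightarrow R\leftrightarrow W,\qquad F_1\to W,\qquad F_2\to W.$$
Every $\Sigma[N]$ is ancestral. For $u=O_1.U$ and $v=O_2.W$, the ancestor set is
$$T=\{u,v,O_1.R\}\cup\{O_i.F_1,\ O_i.F_2:i\ne2\}.$$

With four objects, the path
$$u\leftrightarrow O_3.F_1\leftrightarrow O_4.F_2\leftrightarrow O_1.R\leftrightarrow v$$
is open given $T\setminus\{u,v\}$. By (F1) and (F2), no set separates $u,v$.

Now take three objects. No vertex of $T\setminus\{u,v\}$ has a parent, so a collider path from $u$ to $v$ inside $T$ would be entirely bidirected. However, the bidirected component of $u$ in $T$ is $\{u,O_3.F_1,O_1.F_2\}$. By (F3), the set $T\setminus\{u,v\}$ separates $u,v$.

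A correct template exists at each size, since the MAG given by (F1) is invariant. It must have a global edge between $U$ and $W$ at size four, and cannot have one at size three. ∎

## D. Complexity Analysis

This appendix proves Theorem 4.7.

### D.1 Upper Bounds

Let $G=(M^*)^\circ$. This is an invariant temporal MAG that answers transition queries as $p$ does. The algorithm has three steps.

1. Choose one pair $\{u,v\}$, with $v\in Y$, from each orbit of such pairs. Test every admissible set containing $X\setminus\{u\}$, and record a separator if there is one.
2. Transport the answers by symmetry and restrict the separators to $\bar V$. Declare all pairs inside $X$ adjacent.
3. Apply the construction of Theorem B.4 on $\bar V$. Read the result as a template $\Lambda$, and return its dynamic edges.

There are at most $2\binom m2+m=m^2$ orbits of pairs. The first step therefore uses at most $m^27^m$ tests.

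The separator in Lemma B.2(1) is admissible. Hence the first two steps recover the adjacencies of $G[\bar V]$ and a separator for each nonadjacent pair. The third step works on at most $5m$ vertices, including clocks. It produces a temporal MAG $\Lambda[\bar N]\equiv G[\bar V]$.

By Theorem 4.6, $\Lambda[N]$ is a MAG equivalent to $G$. It is temporal, since this property depends only on the class-level edges. Restoring $M[X]$ gives a member of $[M]$, by Lemma B.2. By Theorem B.4, each bidirected dynamic edge of the output either lies within a field or is bidirected in $M^*$. The output thus also has the minimality property of Theorem 4.3.

Now suppose that $M$ is a DAG. The directed dynamic edges of $M^*$ induce an acyclic graph on fields. Otherwise, by invariance, every attribute of a field on a cycle would have a child in the next field, giving an infinite directed walk. Order the fields topologically, with the input fields first.

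Let $u,v$ be nonadjacent, with $v\in Y$ and the field of $u$ no later than that of $v$. Let $Z$ contain all variables in fields up to and including that of $v$, except $u,v$. Choose the DAG $M_\pi$ of Appendix B.4 with $v$ last in its unit. Then $Z$ contains the parents of $v$, and $Z\cup\{u\}$ contains no descendant of $v$. So $Z$ separates $u,v$. It therefore suffices to test unions of whole fields with $u,v$ removed, of which there are at most $2^m$. ∎

### D.2 Lower Bounds

We use a standard adversary argument; compare Zhang et al. (2024). We exhibit a base graph and a family of alternatives whose adjacencies differ from it. Each test will distinguish the base from at most one alternative. An algorithm run on the base then needs one test per alternative.

All graphs below have invariant separations. Their faithful distributions, which exist by (F1), satisfy Assumption 4.1. A test between two sets reports independence exactly when all pairs between the sets are separated.

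**With hidden variables.** Fix two fields $U,W$. Call their attributes *core* vertices, and call all other attributes *outer* vertices. In the base graph, outer vertices are pairwise nonadjacent and every other pair is joined by a bidirected edge.

To form an alternative, delete the global edge between $U$ and $W$. Each outer field has four class-level edges: one local and one global edge to each of $U,W$. Direct a subset of these toward the core.

For $u=O.U$ and $v=O'.W$ with $O\ne O'$, the set $\mathrm{Pa}(u)\cup\mathrm{Pa}(v)$ can then have any pattern in (3) on that field. The seven patterns are distinct because there are at least three objects. Fix one subset for each pattern. Independent choices for the outer fields give $7^{m-2}$ alternatives.

These graphs are ancestral, since each pair has at most one edge and directed paths have length at most one. Every interior occurrence of a core vertex on a walk is a collider. This has two consequences.

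- In all the graphs, two outer vertices are separated by $Z$ exactly when $Z$ contains no core vertex.
- In an alternative, $\mathrm{Pa}(u)\cup\mathrm{Pa}(v)$ separates $u,v$, and the outer part of every separator equals this set. Indeed, an outer vertex $w$ is a noncollider on $u,w,v$ exactly when it is a parent of $u$ or $v$. All other walks from $u$ to $v$ have an interior core vertex.

All the graphs are therefore MAGs.

A test that distinguishes an alternative from the base must report independence in the alternative, and it must involve a pair $O.U,\ O'.W$ with $O\ne O'$. Fix one such pair for the test. The outer part of the conditioning set determines all $m-2$ patterns, and hence the alternative. This proves the bound $7^{m-2}$.

**Without hidden variables.** Take a complete DAG as the base. For an alternative, choose an unordered pair of fields $\{U,W\}$ and a set $\mathcal F$ of other fields. List the attributes of $\mathcal F$ first, then those of $U$, then those of $W$, and then the remaining attributes. Form the complete DAG in this order, and delete all edges between $U$ and $W$.

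A nonadjacent pair is separated by $Z$ exactly when $Z$ contains all attributes of $\mathcal F$ and none of the remaining attributes. Necessity follows from the paths of length two. For sufficiency, a walk that leaves the attributes of $U$ either enters $\mathcal F$ at a noncollider in $Z$, or enters the remaining attributes and must pass a collider there.

These separations are invariant. The base has no separations, and any test reporting independence determines both $\{U,W\}$ and $\mathcal F$. There are $\binom m2 2^{m-2}$ alternatives, which proves the second bound. ∎

## E. Weaknesses and Future Works

Like Theorem 3.2, our results assume faithfulness. The graph $M^*$ reproduces all observed independences, but edge marks that vary within $[M]$ need not agree with the true causal relations. With hidden variables, we do not claim that $p$ has a realization with shared latent mechanisms. For trajectory windows, we do not impose invariance under shifts of time.

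Theorem 4.7 counts exact tests, whose conditioning sets can grow with the population. Its lower bounds concern all structurally symmetric environments and need not apply to narrower parametric families. Finite-sample guarantees and approximate structural symmetry remain open.
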